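# The Robbins-Monro Quantile Approximation as a Function of its Starting Point

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $T_1,T_2,\ldots$ be independent random variables with an unknown distribution function $F$, and let $\theta$ be its $p$-quantile, $0<p<1$. The $n$-th experiment only tells whether $T_n$ exceeds a chosen level. For this problem, whose regression function is $M=F-p$, the process of Robbins and Monro ([1]) is

$$X_1(x)=x,\qquad X_{n+1}(x)=X_n(x)-\frac1n\bigl(1\{T_n\le X_n(x)\}-p\bigr).\tag{1}$$

Put $\alpha=F'(\theta)$. For $\alpha>\frac12$ the error is asymptotically normal, of order $n^{-1/2}$ (Chung [2]). For $0<\alpha<\frac12$, Major and Révész ([3]) proved that $n^\alpha(X_n-\theta)$ converges with probability 1 to a random variable $Z$. They also showed that, for smooth $M$, every term larger than $n^{-1/2}$ in the expansion of $X_n-\theta$ is a multiple of a power of $Z$. Zhang ([4]) obtained multivariate limit theorems for small slopes.

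These results concern one fixed starting point. By [3], whatever the process retains of this point above the level of the noise is contained in $Z$. We therefore keep the data fixed and ask: what kind of function is $x\mapsto Z(x)$, and can $x$ be recovered from it?

If $M$ is linear and the errors do not depend on $x$, then $Z$ is affine, and two runs differ by $O(n^{-\alpha})$ for every $\alpha$. The process (1) behaves quite differently. Assuming that $F$ has a bounded density which is smooth near $\theta$, we find the exact variation index of $Z$, namely $1/(1-\alpha)$. We show that $Z(x)$ determines $x$ up to finitely many possibilities only on a set of dimension $1-2\alpha$. The increments of $Z$ keep their meaning for all $\alpha<1$. At $\alpha=1$ there is a second transition, and for $\alpha\ge1$ we find explicit limit laws for the spread of the runs.

I know of no earlier results on this dependence. Toulis, Horel and Airoldi ([5]) discuss the effect of a badly chosen starting point in (1). Gorodetski and Kleptsyn ([6]) prove synchronization for random piecewise rotations of the circle with a fixed jump size. Two methods are borrowed. The passage from jumps to Hölder exponents follows Jaffard ([7]). The moment arguments for Theorem 3 come from random covering (Kahane [8], Chapter 11), and the change of measure used there is that of Kahane and Peyrière ([9]).

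## 2. Results

We take $\theta=0$ and assume the following throughout.

**Condition 1.** $F(0)=p$, and $F$ has a density $f\le K<\infty$.

**Condition 2.** $f$ is continuous near $0$ and differentiable at $0$, and $f(0)=\alpha>0$.

Steps $a/n$ reduce to (1) by a change of scale, with $\alpha=af(0)$. Intervals in the theorems are bounded and non-degenerate, $|\cdot|$ denotes length, and $\dim$ is Hausdorff dimension.

**Theorem 1.** *Let $0<\alpha<1$. With probability 1 the limit*

$$R(x)=\lim_{n\to\infty}n^\alpha\bigl(X_n(x)-X_n(0)\bigr)$$

*exists uniformly on bounded sets, and $R$ is right continuous with left limits. If $\alpha<\frac12$, then $n^\alpha X_n(x)\to Z(x)=Z(0)+R(x)$ in the same sense.*

To describe $R$ we use its $r$-variation, the supremum of $\sum|R(x_{i+1})-R(x_i)|^r$ over all partitions of an interval, and its Hölder exponent

$$H(x)=\liminf_{x'\to x}\frac{\log|R(x')-R(x)|}{\log|x'-x|}.$$

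**Theorem 2.** *Let $0<\alpha<1$. With probability 1 the following hold for every interval $J$.*

(i) *The $r$-variation of $R$ on $J$ is finite if and only if $r>1/(1-\alpha)$.*

(ii) *$H(x)=1-\alpha$ for almost every $x$, and*

$$\dim\{x\in J:H(x)=h\}=\frac h{1-\alpha}\qquad(0<h\le1-\alpha).$$

Thus the 2-variation is finite precisely when $\alpha<\frac12$. In that range $Z$ has the exponents of a stable process of index $1/(1-\alpha)$ (cf. [7]). We do not decide whether the null set $\{H>1-\alpha\}$ is empty.

The value $\frac12$ also decides whether a starting point can be recovered. Let $S$ be the set of those $x$ for which $R(x')=R(x)$ has only finitely many real solutions $x'$.

**Theorem 3.** *If $0<\alpha<\frac12$, then with probability 1*

$$\dim(S\cap J)=1-2\alpha$$

*for every interval $J$. If $\frac12\le\alpha<1$, then with probability 1 the set $S$ is empty, that is, $R$ takes each of its values infinitely often.*

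Now let the starting point range over a closed interval $B$ with $|B|\ge1$, and put

$$\ell_n=\sup_{x\in B}X_n(x)-\inf_{x\in B}X_n(x).$$

For $\alpha<1$, Theorems 1 and 2 show that $n^\alpha\ell_n$ has a finite positive limit with probability 1. The remaining cases are as follows.

**Theorem 4.** *Let $\alpha=1$ and $|B|\ge1$. Then*

$$P\Bigl(\frac{n\ell_n}{\log n}>t\Bigr)\to(1+2t)e^{-2t}\qquad(t>0).$$

**Theorem 5.** *Let $\alpha>1$ and $|B|\ge1$. Define $\beta\in(0,1)$ by $\beta e^{-\beta}=\alpha e^{-\alpha}$, and put $\lambda=\alpha-\beta$. Then $E(n\ell_n)\to\alpha/(\alpha-1)$ and*

$$P(n\ell_n>1+t)\to\Bigl(1+\frac{1-\beta}{\alpha-1}\,\lambda t\Bigr)e^{-\lambda t}\qquad(t>0).$$

These laws do not depend on $B$, and they depend on $F$ and $p$ only through $\alpha$.

## 3. Lemmas

We begin by quoting three known facts.

**Lemma 1** ([10]). *Let $(S_k)$ be a martingale starting from $0$, with increments bounded by $b$ in absolute value and with sum of conditional variances at most $v$. Then*

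$$P(\max_k|S_k|\ge t)\le2\exp\bigl(-t^2/(2v+2bt)\bigr).$$

**Lemma 2** ([11]). *Let $J$ be an interval, $z_i\in J$ and $\rho_i\to0$. Suppose that almost every $x\in J$ satisfies $|x-z_i|\le\rho_i$ for infinitely many $i$. Then, for $0<s\le1$, the set of $x\in J$ with $|x-z_i|\le\rho_i^{1/s}$ for infinitely many $i$ has $s$-dimensional Hausdorff measure $\mathcal H^s(J)$.*

**Lemma 3.** *Let $(\mathcal F_n)$ be a filtration, and let $A$ and $\Omega_1\subset\Omega_2\subset\cdots$ be events in $\sigma(\bigcup\mathcal F_n)$ with $P(\Omega_n)\to1$. Each of the following implies $P(A)=1$:*

(i) *$P(A\cap G)\ge cP(G)$ for some $c>0$ and all $G\in\bigcup\mathcal F_n$;*

(ii) *$\limsup_nP(A\cup\Omega_n^c\mid\mathcal F_n)>0$ with probability 1.*

This is Lévy's zero-one law, applied to $A$ and to $A\cup\Omega_l^c$ with $l$ fixed.

From now on $\mathcal F_n=\sigma(T_1,\ldots,T_{n-1})$, $q=1-p$, and $C,c$ are positive constants whose values may change. The $k$-th step of (1) is the map

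$$g_k(y)=y+p/k\quad(y<T_k),\qquad g_k(y)=y-q/k\quad(y\ge T_k).$$

It is onto, and

$$|g_k(y)-g_k(y')|\le\max(|y-y'|,1/k).\tag{2}$$

The function $X_n$ is onto, right continuous, and a translation on each of finitely many intervals which partition the line. A *run* is a sequence with $y_{k+1}=g_k(y_k)$.

Fix a closed interval $B$ with $|B|\ge1$, and let $I_n$ be the closure of $X_n(B)$. For $w\ge1$ put

$$\Phi(w,s)=\max(1,\,w-1,\,s,\,w-s)\quad\text{if }0<s<w,$$

and $\Phi(w,s)=w$ otherwise. Note that $0\le w-\Phi(w,s)\le1$.

**Lemma 4.** *With probability 1, $I_n$ is an interval $[a_n,b_n]$, $g_n(I_n)\subset I_{n+1}$, and $W_n=n\ell_n\ge1$. Moreover*

$$W_{n+1}=\Bigl(1+\frac1n\Bigr)\Phi\bigl(W_n,n(T_n-a_n)\bigr),\tag{3}$$

$$b_{n+1}=b_n+\frac pn-\min\Bigl((b_n-T_n)^+,\frac1n\Bigr).\tag{4}$$

*For all $v,w\ge1$,*

$$\int_0^w\bigl[(\Phi(w,s)-v)^+-(w-v)^+\bigr]ds=(v-1)(w-v-1)^+-v(w-v)^+.\tag{5}$$

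*Proof.* Suppose that $I_n$ is an interval of length at least $1/n$. Almost surely $T_n$ is not an end point of it. If $T_n\notin I_n$, the interval is translated. Otherwise its image is

$$[a_n+p/n,\,T_n+p/n)\cup[T_n-q/n,\,b_n-q/n].$$

This is connected, because $a_n+p/n\le b_n-q/n$. Reading off its end points gives (3) and (4), and completes the induction.

For $1\le y<w$, the set $\{s\in(0,w):\Phi(w,s)>y\}$ has measure $w$ if $y<w-1$, and $2(w-y)$ otherwise. Integration over $y>v$ gives

$$\int_0^w(\Phi(w,s)-v)^+ds=w(w-v-1)^++\min\bigl((w-v)^+,1\bigr)^2.$$

This is (5) in each of the cases $w\le v$, $v<w<v+1$ and $w\ge v+1$. ∎

**Lemma 5.** *There is a $\gamma\in(0,1)$ such that, for every $j$,*

$$P\bigl(I_n\not\subset[-n^{-\gamma},n^{-\gamma}]\bigr)=O(n^{-j}).$$

*Proof.* By (4), $b_{k+1}=b_k-(M(b_k)+\xi_k)/k$, where $|\xi_k|\le1$ and $|E(\xi_k\mid\mathcal F_k)|\le K/k$. Let $m=\lceil n^\varepsilon\rceil$ and $\zeta_k=\sum_{i=m}^{k-1}\xi_i/i$. By Lemma 1, $\sup_k|\zeta_k|\le m^{-1/4}$ outside an event of probability $O(e^{-c\sqrt m})$.

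When this bound holds, $v_k=b_k+\zeta_k-m^{-1/4}$ is at most $b_k$, and so $v_{k+1}\le v_k-M(v_k)/k$. For $k\ge K$ the map $y\mapsto y-M(y)/k$ is non-decreasing and fixes $0$. Hence $w_k=v_k^+$ obeys the same inequality. Since $M(w)\ge2c(1-e^{-w})$ for $w\ge0$, we get

$$e^{w_{k+1}}-1\le(1-c/k)(e^{w_k}-1).$$

Also $w_m\le C+\log m$. Therefore $b_n\le Cm(m/n)^c+2m^{-1/4}$, which is bounded by a negative power of $n$ if $\varepsilon$ is small. The estimate of $a_n$ is symmetric. ∎

Call the time $k$ *regular* if $I_k\subset[-k^{-\gamma},k^{-\gamma}]$. At such a time $f=\alpha+O(k^{-\gamma})$ within distance $1/k$ of $I_k$. With probability 1 all large times are regular.

We shall often turn a conditional estimate, valid at regular times, into a recursion for expectations. The variables involved at time $k$ are always bounded by a fixed power of $k$. Irregular times therefore add an error $O(k^{-j})$, with $j$ arbitrary, which will not be displayed. This remains true after conditioning on an event whose probability is bounded away from $0$. If the recursion starts late enough, its constants do not depend on that event.

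Consider two runs in $I_k$ with difference $D_k$, and put $\Delta_k=k^\alpha D_k$. The difference changes only when $T_k$ falls between the runs, and then it changes by $-\operatorname{sgn}(D_k)/k$. Consequently

$$E(\Delta_{k+1}\mid\mathcal F_k)=\bigl(1+O(k^{-1-\gamma})\bigr)\Delta_k,\qquad\operatorname{Var}(\Delta_{k+1}\mid\mathcal F_k)\le Ck^{\alpha-2}|\Delta_k|.\tag{6}$$

The first relation holds at regular times and the second at all times.

**Lemma 6.** *Let $\alpha<1$ and $\varepsilon>0$. With probability 1, for all large $m$, all $n\ge m$ and all $x,x'\in B$, the quantities $\Delta_n=n^\alpha(X_n(x')-X_n(x))$ satisfy*

$$|\Delta_n-\Delta_m|\le\varepsilon|\Delta_m|+m^{\alpha-1+\varepsilon}.$$

*Proof.* Choose $\eta>0$ with $3\eta<\min(\gamma,\varepsilon,1-\alpha)$. Given $\mathcal F_m$, take a grid of $O(m)$ points in $I_m$ with mesh at most $1/m$. Start two runs at time $m$ from grid points, and put $h=\max(|\Delta_m|,m^{\alpha-1})$.

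By (2), $|\Delta_k|\le2h$ for $m\le k\le2m$. Over these times the martingale part of $\Delta_k$ has increments at most $Cm^{\alpha-1}$, and by (6) its conditional variances add up to at most $Chm^{\alpha-1}$. By Lemma 1, outside an event of probability $2\exp(-cm^\eta)$ it stays below

$$m^\eta(hm^{\alpha-1})^{1/2}\le m^{-\eta}h+m^{\alpha-1+3\eta}$$

in absolute value. If the times are regular, the drift is $O(m^{-\gamma}h)$. By the Borel-Cantelli lemma, for all large $m$ and all pairs of grid points,

$$|\Delta_n-\Delta_m|\le C\bigl(m^{-\eta}|\Delta_m|+m^{\alpha-1+3\eta}\bigr)\qquad(m\le n\le2m).\tag{7}$$

By (2), every run from $I_m$ stays within $1/m$ of a run from a grid point. So (7) holds for all pairs, with a larger $C$. Now apply (7) successively at $m,2m,4m,\ldots$. Both powers of $m$ decrease geometrically, so (7) extends to all $n\ge m$, again with a larger $C$. This implies the lemma. ∎

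## 4. Proofs

*Proof of Theorem 1.* Take $0\in B$. Lemma 6, for one $\varepsilon$ and one $m$, shows that $\Delta_n$ is bounded uniformly in $n,x,x'$. Since $\varepsilon$ is arbitrary, the lemma then shows that $\Delta_n$ is uniformly Cauchy. Right continuity and left limits are preserved under uniform convergence. Finally, for $\alpha<\frac12$ the sequence $n^\alpha X_n(0)$ converges with probability 1 by Theorem 2 of [3]. ∎

Letting $n\to\infty$ in Lemma 6, with $\varepsilon<\frac12$, we obtain two implications. With probability 1, for all large $m$ and all $x,x'\in B$,

$$|X_m(x')-X_m(x)|\le1/m\ \Longrightarrow\ |R(x')-R(x)|\le3m^{\alpha-1+\varepsilon},\tag{8}$$

$$R(x')=R(x)\ \Longrightarrow\ |X_m(x')-X_m(x)|\le2m^{\varepsilon-1}.\tag{9}$$

In the next two proofs it suffices to consider an open interval $J$ with rational end points. We take $B$ to contain its closure in the interior.

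*Proof of Theorem 2.* Call $z$ a *cut of time $k$* if $X_k(z)=T_k$. On an interval containing no cut of time less than $m$, the map $X_m$ is a translation. The expected number of cuts of time $k$ in $B$ is

$$E\int\#\{x\in B:X_k(x)=y\}\,f(y)\,dy\le K|B|.$$

So for every $\varepsilon>0$, with probability 1, for all large $m$ of the form $2^i$,

$$B\text{ contains at most }m^{1+\varepsilon}\text{ cuts of time less than }m.\tag{10}$$

**Step 1: finite variation.** In any partition of $B$, at most $Cm^{1+\varepsilon}$ intervals contain one of these cuts or a multiple of $1/m$. By (8), the increments of $R$ over all other intervals are at most $3m^{\alpha-1+\varepsilon}$ in absolute value. As $R$ is bounded on $B$, its $r$-variation is at most a finite random multiple of

$$\sum_{i\ge0}2^{i(1+\varepsilon)}\,2^{ir(\alpha-1+\varepsilon)}.$$

This is finite if $r>1/(1-\alpha)$ and $\varepsilon$ is small.

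**Step 2: large jumps.** Fix $x\in J$. Let $A_n$ be the event that some $z\in(x,x+1/n]$ satisfies

$$|R(z)-R(z-)|\ge\tfrac18n^{\alpha-1}.$$

We show that, with probability 1, infinitely many $A_n$ occur.

Let $G\in\mathcal F_l$ with $P(G)>0$, and let $n$ be large. Let $\tau$ be the first time which has a cut in $[x,x+1/n]$, and let $z$ be that cut. Almost surely $z\ne x$. On $\{\tau\ge k\}$, the conditional probability of $\tau=k$ is at most $K/n$, and it is at least $\alpha/(2n)$ if $k$ is large and regular.

At time $\tau+1$ the difference $X_k(z-)-X_k(z)$ equals $1/\tau$. From then on both sequences are almost surely runs. Let $G'\in\mathcal F_{2n}$ be the part of $G$ on which $n\le\tau<2n$ and no $T_k$ with $\tau<k<2n$ falls between them. The last requirement has conditional probability at least $(1-K/n)^n$. Hence $P(G')\ge cP(G)$ for large $n$, with $c$ independent of $G$.

Condition on $G'$ and put $\Delta_k=k^\alpha(X_k(z-)-X_k(z))$. Then $\frac12n^{\alpha-1}\le\Delta_{2n}\le2n^{\alpha-1}$. By (6),

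$$\|\Delta_{k+1}\|_2\le(1+Ck^{-1-\gamma})\|\Delta_k\|_2+Ck^{\alpha-2}\qquad(k\ge2n).$$

Thus $\|\Delta_k\|_2\le Cn^{\alpha-1}$. Using (6) again, $E\Delta_k\ge\frac14n^{\alpha-1}$ when $n$ is large. Both bounds pass to the limit $R(z-)-R(z)$. The Paley-Zygmund inequality gives $P(A_n\mid G')\ge c$. Now Lemma 3 (i) applies to $\limsup A_n$.

**Step 3: infinite variation.** Enumerate the jumps of $R$ in $J$ as $z_1,z_2,\ldots$, and put

$$\rho_i=\bigl(8|R(z_i)-R(z_i-)|\bigr)^{1/(1-\alpha)}.$$

Then $\rho_i\to0$. By Step 2 and Fubini's theorem, with probability 1 almost every $x\in J$ satisfies $|x-z_i|\le\rho_i$ infinitely often. Hence $\sum\rho_i=\infty$. The $r$-variation is therefore infinite for $r\le1/(1-\alpha)$, and (i) is proved.

**Step 4: the exponents.** For $0<s\le1$, let $N_s$ consist of those $x\in J$ which, for infinitely many $m=2^i$, lie within $m^{-1/s}$ of a cut of time less than $m$. By (10), $\dim N_s\le s$. By (8), $H\ge s(1-\alpha)$ on $J\setminus N_s$.

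Taking $s'<s$ in this statement shows that $\{H<s(1-\alpha)\}\cap J$ is $\mathcal H^s$-null. Taking $s'>s$, when $s<1$, shows that $\{H=s(1-\alpha)\}\cap J$ has dimension at most $s$.

Conversely, suppose that $|x-z_i|\le\rho_i^{1/s}$ infinitely often. One of $R(z_i)$ and $R(z_i-)$ differs from $R(x)$ by at least $\rho_i^{1-\alpha}/16$, so $H(x)\le s(1-\alpha)$. By Lemma 2, the set $\{H=s(1-\alpha)\}\cap J$ therefore has measure $\mathcal H^s(J)>0$. This proves (ii). ∎

*Proof of Theorem 3.* Say that a run $(y_k)$ is *hit* at time $k$ if $T_k\in(y_k-1/k,\,y_k+1/k]$. This happens exactly when another point, necessarily $y_k\pm1/k$, has the same image under $g_k$.

Since $X_k$ is onto, a hit of the run of $x$ at time $k$ yields a starting point whose run first meets it at time $k+1$. Different times yield different starting points. So the run of any $x\in S$ is hit only finitely often.

**Step 1: the upper bound.** Fix $m$. Let $A_n$ be the set of points of $I_m$ whose runs, started at time $m$, are not hit at any of the times $m,\ldots,n-1$. The map $g_{n-1}\circ\cdots\circ g_m$ is injective on $A_n$ and is a translation on each component. Each component is an interval containing its left end point. Let $\nu_n$ be the number of components and $\Lambda_n$ their total length.

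At a regular time $k$, each point of $A_k$ is removed with conditional probability $2\alpha/k+O(k^{-1-\gamma})$. This applies in particular to the left end points. A new left end point arises only at a point whose position is $T_k+1/k$. Thus $\nu_k\le k$, and

$$E\Lambda_{k+1}\le\Bigl(1-\frac{2\alpha}k+\frac C{k^{1+\gamma}}\Bigr)E\Lambda_k,\qquad E\nu_{k+1}\le\Bigl(1-\frac{2\alpha}k+\frac C{k^{1+\gamma}}\Bigr)E\nu_k+KE\Lambda_k.$$

It follows that

$$E(\nu_n+n\Lambda_n)=O(n^{1-2\alpha}).\tag{11}$$

The set $A_n$ can be covered by at most $\nu_n+n\Lambda_n$ intervals of length $1/n$. By Fatou's lemma, $\bigcap_nA_n$ almost surely has dimension at most $1-2\alpha$ if $\alpha<\frac12$, and is empty if $\alpha>\frac12$.

Let $\alpha=\frac12$. By (11) and Fatou's lemma there is a finite random $N$ such that, for infinitely many $n$, the positions of the points of $A_n$ are covered by at most $N$ intervals of length $1/(2n)$ which meet $I_n$. Before time $2n$, each of these moves rigidly until some $T_k$ falls into it, and then all its points are hit. At a large regular time this has conditional probability at least $\alpha/(4n)$.

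So, given $\mathcal F_n$, the probability that $A_{2n}$ is empty or that some time $k\ge n$ is irregular is at least the probability of $N$ or more successes in $n$ trials with success probability $\alpha/(4n)$. This stays bounded away from $0$. By Lemma 3 (ii), some $A_n$ is empty.

The set $S\cap B$ lies in the union over $m$ of the sets $X_m^{-1}(\bigcap_nA_n)$, and $X_m$ is a piecewise translation. This proves the upper bound and the assertion for $\alpha\ge\frac12$.

**Step 2: a measure on the runs which are not hit.** Let $\alpha<\frac12$. Fix $x_0\in J$ and $G\in\mathcal F_l$ with $P(G)>0$. For large $m$, let $G'$ be the part of $G$ on which $J_m=[x_0,x_0+1/m]\subset J$ contains no cut of time less than $m$. As before, $P(G')\ge cP(G)$. Write $P'$ and $E'$ for probability and expectation given $G'$.

For $x\in J_m$, let $\pi_k(x)\le2K/k$ be the probability, given $\mathcal F_k$, that its run is hit at time $k$. Define the martingale

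$$L_n(x)=\prod_{k=m}^{n-1}\frac{1\{\text{the run of }x\text{ is not hit at time }k\}}{1-\pi_k(x)}.$$

We claim that

$$E'L_n(x)L_n(x')\le C\,(m|x-x'|)^{-2\alpha}\qquad(x\ne x').\tag{12}$$

Put $\Pi_k=L_k(x)L_k(x')$ and $k_0=\lceil1/|x-x'|\rceil$. At regular times

$$E'(\Pi_{k+1}\mid\mathcal F_k)\le\frac{\Pi_k}{1-\pi_k(x)}=\Bigl(1+\frac{2\alpha}k+O(k^{-1-\gamma})\Bigr)\Pi_k.$$

This gives (12) for $n\le k_0$.

Let $V=V_k=k|X_k(x)-X_k(x')|$. The values of $T_k$ which fall between the two runs without hitting either form a set of length $(V-2)^+/k$, and they reduce the distance by $1/k$. Hence $V_k\ge1$ for $k\ge k_0$, as long as $\Pi_k>0$. The values of $T_k$ which hit both runs form a set of length $(2-V)^+/k$. Put $\psi_k=\Pi_k(1+1/V_k)$, with $\psi_k=0$ if $\Pi_k=0$. At regular times $k\ge k_0$ we obtain

$$E'(\psi_{k+1}\mid\mathcal F_k)=\psi_k+\Pi_k\Bigl(\frac{\chi(V)-1}{kV}+O(k^{-1-\gamma})\Bigr),$$

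where

$$\chi(V)=\alpha(2-V)(1+V)\quad(1\le V\le2),\qquad\chi(V)=\alpha\,\frac{V-2}{V-1}\quad(V>2).$$

Since $\chi\le2\alpha<1$, we get $E'\Pi_n\le E'\psi_n\le C(k_0/m)^{2\alpha}$ for $n\ge k_0$. This proves (12).

The measures $\mu_n(dx)=mL_n(x)\,dx$ on $J_m$ form a martingale of mean mass $1$. By (12),

$$\sup_nE'\iint(m|x-x'|)^{-s}\,\mu_n(dx)\,\mu_n(dx')\le C_s\qquad(0\le s<1-2\alpha).$$

So $\mu_n$ converges weakly, almost surely, to a measure $\mu$, and integrals of continuous functions also converge in $L^2$. The measure $\mu$ has finite $s$-energy for all these $s$, and $P'(\mu\ne0)\ge1/C_0$.

It remains to show that $\mu$ is carried by $S$. Frostman's criterion then gives $\dim(S\cap J)\ge1-2\alpha$ on $\{\mu\ne0\}$, and Lemma 3 (i) makes this almost sure.

**Step 3: $\mu$ is carried by $S$.** Consider the probability measure $Q(dx,d\omega)=\mu(\omega,dx)P'(d\omega)$. On the $\sigma$-field $\mathcal G_n$ generated by $x$ and $\mathcal F_n$, it has density $L_n(x)$ with respect to $m\,dx\,dP'$. Thus under $Q$ the run $y_k=X_k(x)$ is not hit at any time $k\ge m$. Given $\mathcal G_k$, the variable $T_k$ has density at most $f/(1-\pi_k(x))$. Events of $P$-probability $0$ have $Q$-probability $0$.

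Fix a rational $\delta>0$. Define $d_m=\delta$ and

$$y_{k+1}+d_{k+1}=\inf g_k\bigl([y_k+d_k,\infty)\bigr).$$

If $X_m(x')\ge y_m+\delta$, then $X_k(x')\ge y_k+d_k$ for all $k\ge m$. Under $Q$ we have $d_{k+1}=d_k$ unless $T_k$ lies in the window

$$(y_k+1/k,\ y_k+d_k+1/k).$$

In that case $d_{k+1}=\max(d_k,T_k-y_k)-1/k>0$. All runs tend to $0$, so the window shrinks to $0$. Let $\Omega_n$ be the event that the conditional density of $T_k$ on the window is at most $\frac12$ for all $k\ge n$. Since $\alpha<\frac12$, we have $Q(\Omega_n)\to1$.

Start at a time $n\ge\max(m,8)$, and stop if this bound on the density fails. With conditional probability at least an absolute constant, either we stop, or $d_k$ stays unchanged until the first $\sigma\ge n$ with $\sigma d_\sigma\ge8$. Indeed, there is nothing to prove if $nd_n\ge8$. Otherwise $d_n<1$, and the probability is at least $(1-d_n/2)^{1+8/d_n}$.

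As long as $kd_k\ge4$ and we have not stopped,

$$E_Q\Bigl(\frac1{d_{k+1}}\Bigm|\mathcal G_k\Bigr)\le\frac1{d_k}\Bigl(1+\frac1{2k}\cdot\frac{kd_k}{kd_k-1}\Bigr)\le\frac1{d_k}\Bigl(1+\frac2{3k}\Bigr).$$

So $U_k=k^{-3/4}/d_k$ is a supermartingale during this period. Moreover, $U_k<2U_\sigma$ with $k\ge\sigma$ implies $kd_k\ge4$. By the maximal inequality, with conditional probability at least $\frac12$ the sequence $U_k$ does not reach $2U_\sigma$ before we stop. Lemma 3 (ii) now gives

$$\inf_kk^{3/4}d_k>0\qquad Q\text{-almost surely}.$$

By (9), applied with $\varepsilon<\frac14$ to arbitrarily large $B$, no $x'$ with $X_m(x')\ge y_m+\delta$ has $R(x')=R(x)$. The argument to the left of $y_m$ is symmetric, and $\delta$ is arbitrary. So, $Q$-almost surely, $R(x')=R(x)$ implies $X_m(x')=X_m(x)$. The last equation has finitely many solutions, whence $x\in S$. ∎

For the last two theorems we use (3). At a regular time $k$, the variable $k(T_k-a_k)$ has conditional density $(\alpha+O(k^{-\gamma}))/k$ on $(0,W_k)$. By (5) with $v=1$,

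$$\int_0^w\bigl(w-\Phi(w,s)\bigr)ds=w-1.\tag{13}$$

Therefore

$$EW_{k+1}=\Bigl(1+\frac{1-\alpha}k+O(k^{-1-\gamma})\Bigr)EW_k+\frac\alpha k.\tag{14}$$

*Proof of Theorem 4.* By (14), $EW_n\sim\log n$. Since $w-\Phi(w,s)=1$ for $1\le s\le w-1$, we have $\int_0^w(w-\Phi)^2ds=w+O(1)$. With (13) this gives, for $j\ge2$,

$$\int_0^w(\Phi^j-w^j)\,ds=-jw^j+\binom{j+1}2w^{j-1}+O(w^{j-2}).$$

To first order, the term $-jw^j$ cancels the factor $(1+1/k)^j$ coming from (3). Hence

$$EW_{k+1}^j=\bigl(1+O(k^{-1-\gamma})\bigr)EW_k^j+\frac1k\Bigl[\binom{j+1}2EW_k^{j-1}+O\bigl(EW_k^{j-2}\bigr)\Bigr].$$

Induction on $j$ yields $EW_n^j\sim(j+1)!\,2^{-j}(\log n)^j$. The numbers $(j+1)!\,2^{-j}$ are the moments of the density $4te^{-2t}$, which is determined by its moments. ∎

*Proof of Theorem 5.* By (14), $EW_n\to\alpha/(\alpha-1)$. Put $u_k(v)=E(W_k-v)^+$. From (3) and (5) we get, uniformly in $v\ge1$,

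$$u_{k+1}\Bigl(v+\frac vk\Bigr)=\Bigl(1+\frac1k\Bigr)\Bigl[\Bigl(1-\frac{\alpha v}k\Bigr)u_k(v)+\frac{\alpha(v-1)}k\,u_k(v+1)\Bigr]+O(k^{-1-\gamma}).\tag{15}$$

Define

$$u(v)=\frac{\beta+(1-\beta)v}{\alpha-1}\,e^{-\lambda(v-1)}.$$

Since $\alpha e^{-\lambda}=\beta$, substitution shows that

$$vu'(v)=(1-\alpha v)u(v)+\alpha(v-1)u(v+1).$$

As $u$ and its derivatives decay exponentially, (15) also holds with $u$ in place of both $u_k$ and $u_{k+1}$.

Let $e_k=\sup_{v\ge1}|u_k(v)-u(v)|$. We bound $|u_{k+1}-u|$ in three ranges.

(a) At the points $v+v/k$ with $1\le v\le k/\alpha$, the two coefficients in (15) are non-negative, and their sum is

$$(1+1/k)(1-\alpha/k)\le1-(\alpha-1)/k.$$

So the difference is at most $(1-(\alpha-1)/k)e_k+Ck^{-1-\gamma}$.

(b) At the points $v+v/k$ with $v>k/\alpha$, both functions are $o(1)$, uniformly. For $u_{k+1}$ this follows from Lemma 5.

(c) On $[1,1+1/k]$ the difference is $o(1)$. Indeed, the functions are uniformly Lipschitz, and $u_{k+1}(1)=EW_{k+1}-1\to u(1)$.

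Together these give

$$e_{k+1}\le\max\Bigl\{\Bigl(1-\frac{\alpha-1}k\Bigr)e_k+Ck^{-1-\gamma},\ o(1)\Bigr\},$$

so $e_k\to0$. The functions $u_k$ are convex, and hence their right derivatives converge to $u'$ on $(1,\infty)$. Thus, for $t>0$,

$$P(W_k>1+t)\to-u'(1+t)=\Bigl(1+\frac{1-\beta}{\alpha-1}\,\lambda t\Bigr)e^{-\lambda t}.\qquad∎$$
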